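\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Backward dual regression for multiple exercise products: stability for swing and storage contracts, instability for optimal switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study how approximation errors propagate in the purely dual backward regression algorithm when a product has several exercise rights or operating modes. The filtration is arbitrary, the rewards are square integrable, and all modes share one regression space per date. Errors are measured in $L_2$ on the Doob martingales of the marginal values.

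For swing options with $L$ rights, concave rewards and no refraction period, we prove that the algorithm with exact projections comes within a factor $c\sqrt L\log(2L)$ of the best approximation offered by the basis. The constant $c$ is absolute, so the number of exercise dates does not enter. For concave storage problems with $T$ dates we obtain the factor $2\sqrt T$, whatever the capacity. Both results rest on a Euclidean contraction property of the Bellman operator that requires only one of its two arguments to be concave. For bounded bases and fresh paths at each date, we give a Monte Carlo version whose sample size depends neither on $L$ nor on the accuracy of the basis.

For general optimal switching no such polynomial bound holds. We exhibit a problem with seven modes and payoff at most one for which the computed upper bound grows exponentially in $T$.
\\[0.2cm]\emph{Keywords:} multiple stopping, swing options, storage, optimal switching, duality, linear regression, backward algorithm.
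\\[0.2cm]\emph{MSC:} 60G40, 65C05, 91G60
\end{abstract}

\section{Introduction}

Swing options, flexible caps and storage contracts lead to control problems in which the holder moves between finitely many modes while observing a possibly high-dimensional market. They are usually valued by simulation. Regression methods in the spirit of \citet{LS} and \citet{TV} give a policy and hence a lower bound. Upper bounds come from the duality of \citet{Ro} and \citet{HK}. This was extended to multiple stopping by \citet{MH} and \citet{S12}, and to general control by \citet{Ro07} and \citet{BSS}; see also \citet{GHW}.

The classical dual algorithms, such as those of \citet{AB} and \citet{BBS}, derive their martingale from an approximate solution of the primal problem. \citet{Ro10} proposed to do without this input. \citet{SHZ} showed that, for a single exercise right, a dual estimator with zero variance is exact. This led them to construct the martingale backwardly, by regressing the pathwise dual value on a basis of martingale increments. They observed good results with remarkably few paths. \citet{BMS} carried the procedure over to multiple stopping, and \citet{YW} study backward dual minimization, with other loss functions, for optimal switching.

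In such a procedure each regression target contains the errors made at all later dates. It is therefore not clear that a good basis yields a good martingale. For one right, \citet[Proposition 2.1]{AKL} bound the error by a multiple of the projection error that doubles with each exercise date, and they leave a finer analysis open. With several rights there is a further obstacle. Bellman operators are non-expansive in the maximum norm over the modes, whereas least squares projections are non-expansive in Euclidean norms. Induction on the number of rights does not resolve this, because the pathwise value of the remaining rights is not adapted. We show that the obstacle is real for optimal switching, and that it can be overcome for swing and storage contracts.

The paper is organized as follows. Section~\ref{secprod} describes the products. Section~\ref{secdual} recalls their dual representation and shows that with two rights zero variance no longer implies optimality. In Section~\ref{seccontr} we prove that the Bellman operator of a concave storage problem does not increase the Euclidean distance between the marginal values of an arbitrary function and those of a concave one (Theorem~\ref{contr}). This one-sided hypothesis matters, since pathwise dual values are in general not concave.

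Section~\ref{secstab} contains a quantitative variance criterion for storage problems (Theorem~\ref{varcrit}) and our main technical result (Theorem~\ref{key}). The latter bounds the fluctuations of the duality gap of a swing option uniformly in the number of dates.

In Section~\ref{secalg} we turn to the algorithm. The main result is Theorem~\ref{main}: with a regression space common to all modes, the best $L_2$ approximation error of the marginal Doob martingales is amplified at most by $c\sqrt L\log(2L)$ for a swing option with $L$ rights, and at most by $2\sqrt T$ for a concave storage problem with $T$ dates. Corollary~\ref{mc} includes the sampling error, for bounded bases and independent samples at different dates. Theorem~\ref{unstable} shows that for switching problems the amplification can be exponential in $T$. A standard fact on least squares is recalled in an Appendix.

\section{Multiple exercise products and optimal switching}\label{secprod}

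Let $(\Omega,\mathcal F,P)$ be a probability space with a filtration $(\mathcal F_i)_{0\le i\le T}$, and write $E_i$ and $\Var_i$ for conditional expectation and variance given $\mathcal F_i$. The modes are $l=0,\ldots,L$, where $L\ge1$. A move from $l$ to $l'$ at date $i<T$ pays an $\mathcal F_i$-measurable reward $R_i(l,l')\in\mathbb R\cup\{-\infty\}$, where $-\infty$ marks a forbidden move. We assume that each mode has a permitted move and that $R_i1_{\{R_i>-\infty\}}$ is square integrable. At maturity the holder receives $Y_T^*(l)\in L_2(\mathcal F_T)$. The value of this \emph{switching problem} is given by
\begin{equation}\label{dp}
Y_i^*=B_iC_i^*,\qquad C_i^*=E_iY_{i+1}^*,\qquad
(B_iu)(l)=\max_{0\le l'\le L}\bigl(R_i(l,l')+u(l')\bigr).
\end{equation}
The \emph{marginal values} of a function $u$ on $\{0,\ldots,n\}$ are $\nabla u(l)=u(l)-u(l-1)$, $1\le l\le n$. We call $u$ concave if they are non-increasing.

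\begin{definition}\label{defn}
Problem \eqref{dp} is a \textbf{storage problem} if $Y_T^*$ is concave and $R_i(l,l')=\rho_i(l-l')$, where, for some integers $0\le p_i,q_i\le L$, the random function $\rho_i$ is finite and concave on $\{-p_i,\ldots,q_i\}$ and equals $-\infty$ elsewhere. It is a \textbf{swing problem} if in addition $p_i=0$, $q_i\ge1$, $\rho_i(0)=0$ and $Y_T^*(0)=0$.
\end{definition}

Thus $l$ is an inventory, and $p_i$ and $q_i$ limit injection and withdrawal. Multiple stopping of a non-negative cash-flow $Z$ is the swing problem with $q_i=1$, $\rho_i(1)=Z_i$ and $Y_T^*(l)=Z_T1_{\{l\ge1\}}$.

We write $|\cdot|$ for the Euclidean norm and $\|X\|^2=E|X|^2$ for a random vector $X$. For a sequence $X=(X_i)_{1\le i\le T}$ of random vectors we put $\|X\|^2=\sum_i\|X_i\|^2$, and $X^l$ denotes the sequence of $l$-th coordinates. The letter $c$ stands for absolute constants, which may change from line to line.

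\section{Duality and surely optimal martingales}\label{secdual}

Let $\xi_i(l)\in L_2(\mathcal F_i)$ satisfy $E_{i-1}\xi_i(l)=0$ for $1\le i\le T$ and $0\le l\le L$. The pathwise dual values associated with these martingale increments are
\begin{equation}\label{theta}
\vartheta_T=Y_T^*,\qquad \vartheta_i=B_i(\vartheta_{i+1}-\xi_{i+1}).
\end{equation}
By Jensen's inequality and backward induction, $E_i\vartheta_i\ge Y_i^*$. The Doob increments $\xi_i^*=Y_i^*-C_{i-1}^*$ are \emph{surely optimal}, that is, they give $\vartheta_i=Y_i^*$ almost surely.

We measure errors on marginal values, putting
\begin{equation}\label{errors}
e_i=\nabla(\vartheta_i-Y_i^*),\qquad \delta_i=\nabla(\xi_i^*-\xi_i),\qquad
n_i=E_ie_i-E_{i-1}e_i .
\end{equation}
Note that $e_T=0$ and that $e$ is in general not adapted. The error in the argument of $B_i$ is
\begin{equation}\label{xdef}
x_i:=\nabla(\vartheta_{i+1}-\xi_{i+1}-C_i^*)=e_{i+1}+\delta_{i+1}.
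\end{equation}

These quantities control the price. As $B_i$ is monotone and commutes with adding constants, $\vartheta_0(l)-Y_0^*(l)\le\sum_i\max_{l'}(\xi_i^*-\xi_i)(l')$. Since $(\xi_i^*-\xi_i)(0)$ has mean zero, every switching problem satisfies
\begin{equation}\label{bias}
0\le E\vartheta_0(l)-EY_0^*(l)\le\sqrt{LT}\,\|\delta\|.
\end{equation}
In a swing problem with $\xi_i(0)=0$ we have $\vartheta_i(0)=Y_i^*(0)=0$, so that
\begin{equation}\label{rms}
\|\vartheta_0(L)-Y_0^*(L)\|\le\sqrt L\,\|e_0\|.
\end{equation}
This bounds both the bias and the standard deviation of the dual estimator, given $\mathcal F_0$.

For one right, \citet{SHZ} prove that $\vartheta_i=Y_i^*$ whenever $\vartheta_i$ is $\mathcal F_i$-measurable. This is \textbf{not} true for two rights.

\begin{example}\label{two}
Consider multiple stopping with $T=1$, $L=2$, $Z_0=1$ and $Z_1=0$, so that $Y_0^*(1)=Y_0^*(2)=1$. Let $\varepsilon=\pm1$ be a fair coin revealed at date $1$, and take $\xi_1=(0,\varepsilon,-2\varepsilon)$. Then
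\[
\vartheta_0(1)=\max(-\varepsilon,1)=1,\qquad \vartheta_0(2)=\max(2\varepsilon,1-\varepsilon)=2.
\]
All dual values at all dates are deterministic, yet the upper bound is twice the price.
\end{example}

\section{A contraction property of marginal values}\label{seccontr}

For $z\in\mathbb R$ and a function $u$ on $\{0,\ldots,n\}$, extended by $-\infty$, let
\[
(A_zu)(l)=\max\bigl(u(l),\,z+u(l-1)\bigr),\qquad 0\le l\le n+1 .
\]
This is the effect of one opportunity to sell a unit at the price $z$.

\begin{lemma}\label{step}
Let $u$ be arbitrary and $v$ concave on $\{0,\ldots,n\}$. Write $u_l=\nabla u(l)$, $v_l=\nabla v(l)$, and put $\psi^0=\varphi^{n+1}=0$ and
\[
\varphi^l=u_l\vee z-v_l\vee z,\qquad \psi^l=u_l\wedge z-v_l\wedge z,\qquad 1\le l\le n .
\]
Then $A_zv$ is concave,
\begin{equation}\label{split}
\nabla(u-v)(l)=\varphi^l+\psi^l,\qquad \nabla(A_zu-A_zv)(l)=\varphi^l+\psi^{l-1},
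\end{equation}
and for every $m\le n$,
\begin{equation}\label{partial}
\sum_{l=1}^m(\varphi^l+\psi^{l-1})^2+(\psi^m)^2\le\sum_{l=1}^m(\varphi^l+\psi^l)^2 .
\end{equation}
\end{lemma}

\begin{proof}
With the conventions $u_0=+\infty$ and $u_{n+1}=-\infty$ we have, for $1\le l\le n+1$,
\[
(A_zu)(l)=u(l-1)+u_l\vee z,\qquad (A_zu)(l-1)=u(l-1)+z-u_{l-1}\wedge z .
\]
Hence
\begin{equation}\label{eo}
\nabla(A_zu)(l)=u_l\vee z+u_{l-1}\wedge z-z,
\end{equation}
which gives \eqref{split}. Applied to $v$, formula \eqref{eo} inserts $z$ at its proper place in the ordered list $(v_l)$. So $A_zv$ is concave.

Inequality \eqref{partial} is equivalent to
\begin{equation}\label{cross}
\sum_{l=2}^m\psi^{l-1}\varphi^l\le\sum_{l=1}^m\psi^l\varphi^l .
\end{equation}
The terms on the right are non-negative, because both factors vanish or have the sign of $u_l-v_l$. For a term on the left there are two cases.

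i) Let $v_{l-1}>z$. Then $\psi^{l-1}\le0$. If $\psi^{l-1}<0$, then $u_{l-1}<z$, and so $\varphi^{l-1}=z-v_{l-1}\le z-v_l\vee z\le\varphi^l$. Thus $\psi^{l-1}\varphi^l\le\psi^{l-1}\varphi^{l-1}$.

ii) Let $v_{l-1}\le z$. Then $v_l\le z$ and $\varphi^l\ge0$. If $\varphi^l>0$, then $u_l>z$, and so $\psi^l=z-v_l\ge z-v_{l-1}\ge\psi^{l-1}$. Thus $\psi^{l-1}\varphi^l\le\psi^l\varphi^l$.

The term $\psi^k\varphi^k$ is used in case i) only if $v_k>z$, and in case ii) only if $v_{k-1}\le z$. By concavity it is used at most once, which proves \eqref{cross}.
\end{proof}

\begin{theorem}\label{contr}
In a storage problem all $Y_i^*$ and $C_i^*$ are concave. Moreover, for every $u$ and every concave $v$,
\[
|\nabla(B_iu-B_iv)|\le|\nabla(u-v)| .
\]
In particular $|e_i|\le|x_i|$ almost surely, for any choice of $\xi$.
\end{theorem}

\begin{proof}
Let $z_1\ge\cdots\ge z_k$, $k=p_i+q_i$, be the successive increments of $\rho_i$. The largest sum of $j$ of them is $\rho_i(j-p_i)-\rho_i(-p_i)$. Therefore
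\begin{equation}\label{factor}
(B_iu)(l)=\rho_i(-p_i)+(A_{z_1}\cdots A_{z_k}u)(l+p_i),\qquad 0\le l\le L .
\end{equation}
By Lemma~\ref{step} with $m=n$, each factor preserves the concavity of $v$ and does not increase the distance between the marginal values. The same holds for restriction to an interval of modes. Conditional expectations preserve concavity as well, so the remaining claims follow from \eqref{dp} and \eqref{xdef}.
\end{proof}

\begin{remark}
Formula \eqref{eo} is a monotone difference scheme for a scalar conservation law, of the type introduced by \citet{EO}. Lemma~\ref{step} is a discrete analogue of the $L_2$ stability of rarefaction waves, which comes from the relative entropy method of \citet{Da} and \citet{DP}.
\end{remark}

\begin{remark}
Theorem~\ref{contr} also applies to primal regression of the type in \citet{TV}. In a storage problem let $\widehat Y_T=Y_T^*$, $\widehat C_i=P_i\widehat Y_{i+1}$ and $\widehat Y_i=B_i\widehat C_i$, where $P_i$ projects orthogonally onto a closed subspace of $L_2(\mathcal F_i)$. Then $\widehat C_i-C_i^*=P_i(\widehat Y_{i+1}-Y_{i+1}^*)-(I-P_i)C_i^*$. By orthogonality and induction,
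\[
\|\nabla(\widehat C_i-C_i^*)\|^2\le\sum_{j=i}^{T-1}\|(I-P_j)\nabla C_j^*\|^2,
\]
although the fitted functions need not be concave.
\end{remark}

\section{Stability of the Doob martingales}\label{secstab}

From \eqref{xdef}, $e_T=0$ and $E\,\delta_j^le_j^l=E\,\delta_j^ln_j^l$ we obtain, for every $i$ and $l$, the energy identity
\begin{equation}\label{energy}
\|e_i^l\|^2+E\sum_{j=i}^{T-1}\bigl((x_j^l)^2-(e_j^l)^2\bigr)
=\sum_{j=i+1}^T\bigl(\|\delta_j^l\|^2+2E\,\delta_j^ln_j^l\bigr).
\end{equation}
A first consequence is that the failure in Example~\ref{two} disappears if variances are taken before the maximum in \eqref{theta}. The resulting criterion is quantitative and needs no uniform integrability.

\begin{theorem}\label{varcrit}
Consider a storage problem and any martingale increments $\xi$. Put $U_i=\nabla(\vartheta_i-\xi_i)$ and
\[
\mathcal R^2:=\sum_{i,l}E\,\Var_{i-1}(E_iU_i^l)\ \le\ \sum_{i,l}E\,\Var_{i-1}U_i^l .
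\]
Then $\max_i\|e_i\|\le\mathcal R$ and $\|\delta\|\le2\mathcal R$.
\end{theorem}

\begin{proof}
Since $U_i=\nabla C_{i-1}^*+e_i+\delta_i$, we have $\mathcal R=\|\delta+n\|$. Summing \eqref{energy} over $l$ and using Theorem~\ref{contr} gives
\[
\|e_i\|^2+\sum_{j>i}\|n_j\|^2\le\sum_{j>i}\|\delta_j+n_j\|^2\le\mathcal R^2 .
\]
For $i=0$ this yields $\|n\|\le\mathcal R$, and so $\|\delta\|\le2\mathcal R$.
\end{proof}

The error that later dates pass on to the regression at date $i$ is $n_i$. The trivial estimate $\|n_i\|\le\|e_i\|$ loses a factor $\sqrt T$ when summed over the dates. For swing problems this loss can be avoided.

For the rest of this section we consider a swing problem with $q_i=1$, and write $Z_i=\rho_i(1)$. Let $\varphi_i^m,\psi_i^m$ be the quantities of Lemma~\ref{step} for $u=\vartheta_{i+1}-\xi_{i+1}$, $v=C_i^*$ and $z=Z_i$. Then
\begin{equation}\label{S}
\kappa_i^m:=e_i^m-x_i^m=\psi_i^{m-1}-\psi_i^m,\qquad
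S_i^m:=\sum_{l\le m}\bigl((x_i^l)^2-(e_i^l)^2\bigr)\ge(\psi_i^m)^2 .
\end{equation}
We set $S_i^0=0$ and $w_i^m=2(S_i^{m-1}+S_i^m)$, and we let all these quantities vanish at $i=T$. Finally, let
\[
W:=\max_{1\le m\le L}E\sum_iS_i^m .
\]

\begin{theorem}\label{key}
In a swing problem with $q_i=1$, any martingale increments $\xi$ satisfy
\[
\max_{1\le l\le L}\|n^l\|\le c\log(2L)\,\bigl(\|\delta\|^2+W\bigr)^{1/2}.
\]
\end{theorem}

We first prove a pathwise estimate. For an interval $I$ of dates and a sequence $a$, write $a(I)=\sum_{i\in I}a_i$ and $\osc_Ia=\max_{i,j\in I}|a_i-a_j|$. Let $D_i=\sum_{j\le i}\delta_j$. By \eqref{xdef},
\begin{equation}\label{incr}
e_i^m-e_j^m=\kappa^m([i,j))+D_j^m-D_i^m,\qquad i\le j .
\end{equation}

\begin{lemma}\label{osclem}
For every $m$ and every interval $I$,
\[
|\kappa^m(I)|\le4\sqrt{w^m(I)}+\osc_ID^m .
\]
\end{lemma}

\begin{proof}
We drop the index $m$. By \eqref{S}, $\kappa_i^2\le w_i$ and $|e_i^2-x_i^2|\le w_i/2$. As $2e_i\kappa_i=e_i^2-x_i^2+\kappa_i^2$, also $|e_i\kappa_i|\le w_i$. Let $y=\sqrt{w(I)}$, which we may assume to be positive.

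The dates in $I$ with $|e_i|>y$ contribute at most $y$ to $\sum_I|\kappa_i|$. If there are other dates in $I$, let $i$ and $j$ be the first and the last of them. By \eqref{incr} and $|\kappa_j|\le y$, we have $|\kappa([i,j])|\le3y+\osc_ID$. Adding the dates outside $[i,j]$ proves the claim.
\end{proof}

The proof of Theorem~\ref{key} tests $e^l$ against a martingale, which is approximated along nested stopping times. Such approximations go back to \citet{Le}. Thresholds proportional to a running maximum are used by \citet{ZK}. The point here is the choice of the coarsest partition. It follows the optimal exercise of the $l$-th right, and it is fine enough that $\lceil\log_2L\rceil$ refinements suffice, however large $T$ is.

\medskip

\begin{proof}[Proof of Theorem~\ref{key}]
Fix $l$. Let $H$ be a real square integrable martingale with $H_0=0$ and increments $h$. Let $K=(H,D)$, a martingale in $\mathbb R^{L+1}$, and put $\Gamma=\|h\|^2+\|\delta\|^2+W$. We shall show that
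\begin{equation}\label{goal}
E\sum_{i=1}^Te_i^lh_i\le\lambda\Gamma,\qquad\lambda=c\log(2L).
\end{equation}
The left-hand side equals $E\sum_in_i^lh_i$. The choice $h=n^l/(2\lambda)$ then gives $\|n^l\|^2\le4\lambda^2(\|\delta\|^2+W)$, as required.

\medskip

i) \emph{Preliminaries.} Put $\bar w=w^l+L^{-1}\sum_{m=1}^Lw^m$, so that $E\bar w([0,T])\le8W$. We have $\psi^m=-\sum_{k\le m}\kappa^k$. Lemma~\ref{osclem}, \eqref{incr} and the Cauchy--Schwarz inequality therefore give, for every interval $I$ and every $m$,
\begin{align}
|\kappa^l(I)|&\le4\sqrt{\bar w(I)}+\osc_IK,\label{o1}\\
|\psi^m(I)|&\le L\bigl(4\sqrt{\bar w(I)}+\osc_IK\bigr),\label{o2}\\
\osc_Ie^l&\le4\sqrt{\bar w(I)}+2\osc_IK.\label{o3}
\end{align}
These hold on each path, so the end points of $I$ need not be stopping times.

For stopping times $0=\tau_0\le\tau_1\le\cdots\le T$, Doob's inequality and the orthogonality of martingale increments give
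\begin{equation}\label{doob}
E\sum_{k\ge1}\ \max_{\tau_{k-1}\le i\le\tau_k}|K_i-K_{\tau_{k-1}}|^2\le4\Gamma .
\end{equation}
Further, let $G$ be adapted and square integrable with $G_0=0$. Since $EG_i\delta_{i+1}^l=0$, summation by parts yields
\begin{equation}\label{abel}
E\sum_{i=1}^Te_i^l(G_i-G_{i-1})=E\sum_{i<T}G_i(e_i^l-e_{i+1}^l)=E\sum_{i<T}G_i\kappa_i^l .
\end{equation}

\medskip

ii) \emph{The coarse partition.} Let $b_i=(Z_i-\nabla C_i^*(l))^+$ for $i<T$, and $b_T=0$. This process is adapted. The definitions in Lemma~\ref{step} and the concavity of $C_i^*$ show that
\begin{equation}\label{psib}
\psi_i^m\le b_i,\qquad m\le l .
\end{equation}
They also show that $b_i>0$ implies $\varphi_i^l\ge0$, and that $\psi_i^l<b_i$ implies $\varphi_i^l\le0$. Since $e_i^l=\varphi_i^l+\psi_i^{l-1}$ and $(\psi_i^{l-1})^2\le\bar w_i$, we get
\begin{equation}\label{signs}
b_i>0\ \Longrightarrow\ e_i^l\ge-\sqrt{\bar w_i},\qquad
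\psi_i^l<b_i\ \Longrightarrow\ e_i^l\le\sqrt{\bar w_i}.
\end{equation}

Define stopping times by $\sigma_0=0$ and
\[
\sigma_k=T\wedge\inf\Bigl\{i>\sigma_{k-1}:\ b((\sigma_{k-1},i])>3L\max_{\sigma_{k-1}\le j\le i}|K_j-K_{\sigma_{k-1}}|\Bigr\}.
\]
Let $\nu$ be the first index with $\sigma_\nu=T$, and let $s_k=\max_{\sigma_{k-1}\le j\le\sigma_k}|K_j-K_{\sigma_{k-1}}|$. Then $E\sum_ks_k^2\le4\Gamma$ by \eqref{doob}. By construction,
\begin{align}
&b((\sigma_{k-1},\sigma_k))\le3Ls_k, &&1\le k\le\nu,\label{short}\\
&b((\sigma_{k-1},\sigma_k])>3Ls_k\quad\text{and hence}\quad b_{\sigma_k}>0, &&1\le k<\nu.\label{long}
\end{align}

\medskip

iii) \emph{The coarse sum.} We claim that on each path
\begin{equation}\label{coarse}
\sum_{1\le k<\nu}|e_{\sigma_k}^l|\,s_k\le c\Bigl(\bar w([0,T])+\sum_ks_k^2\Bigr).
\end{equation}
For $1\le k<\nu$, let $t_k$ be the first date $i\ge\sigma_k$ at which $\psi_i^l<b_i$ or $i=T$. The sequence $(t_k)$ is non-decreasing. Consider a maximal group $k_1\le k\le k_2$ of indices with a common value $t$, and let $I=[\sigma_{k_1},t]$. The intervals of different groups are disjoint, and $\sigma_{k_2}\le t\le\sigma_{k_2+1}$. Put
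\[
y=\sqrt{\bar w(I)},\qquad s=\sum_{k_1<k<k_2}s_k,\qquad s'=s_{k_1}+s_{k_2}+s_{k_2+1}.
\]

Suppose that $s>0$, and let $I'=(\sigma_{k_1},\sigma_{k_2-1}]$. This interval is contained in $[\sigma_{k_1},t)$, so $\psi^l=b$ on $I'$. Also $\osc_{I'}K\le2s$. From \eqref{long} and \eqref{o2} we get
\[
3Ls\le b(I')=\psi^l(I')\le L(4y+2s).
\]
Thus $s\le4y$ in any case.

Next, $e_t^l\le y$ by \eqref{signs} or by $e_T=0$. For $k$ in the group, $e_{\sigma_k}^l\ge-y$ by \eqref{long} and \eqref{signs}. As $\osc_IK\le2(s+s')$, estimate \eqref{o3} gives $|e_{\sigma_k}^l|\le5y+4(s+s')$. The group therefore contributes at most
\[
\bigl(5y+4(s+s')\bigr)(s+s')\le c\bigl(y^2+s_{k_1}^2+s_{k_2}^2+s_{k_2+1}^2\bigr)
\]
to the left-hand side of \eqref{coarse}. When we sum over the groups, each $s_k^2$ occurs at most three times. This proves \eqref{coarse}.

\medskip

iv) \emph{Refinements.} For $\sigma_{k-1}\le i<\sigma_k$ let $\mu_i=\max_{\sigma_{k-1}\le j\le i}|K_j-K_{\sigma_{k-1}}|$, so that $\mu_i\le s_k$. Let $J=\lceil\log_2L\rceil$. We construct random sets of dates $\pi^0\subset\cdots\subset\pi^J$, and denote by $H_i^a$ the value of $H$ at the last point of $\pi^a$ not exceeding $i$.

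Start with $\pi^0=\{\sigma_0,\ldots,\sigma_\nu\}$. The set $\pi^{a+1}$ contains $\pi^a$. Going forward in time, we add to it each date $0<i<T$ for which $|H_i-H_{i-1}^{a+1}|>2^{-a-1}\mu_i$. The successive points of each $\pi^a$ are stopping times, and
\begin{equation}\label{approx}
|H_i-H_i^a|\le2^{-a}\mu_i,\qquad i<T .
\end{equation}
By \eqref{abel}, the left-hand side of \eqref{goal} equals
\begin{equation}\label{three}
E\sum_{i<T}H_i^0\kappa_i^l+\sum_{a=0}^{J-1}E\sum_{i<T}(H_i^{a+1}-H_i^a)\kappa_i^l+E\sum_{i<T}(H_i-H_i^J)\kappa_i^l .
\end{equation}
It remains to bound each of these $J+2$ expectations by $c\Gamma$.

By \eqref{abel}, the first one equals $E\sum_{1\le k<\nu}e_{\sigma_k}^l(H_{\sigma_k}-H_{\sigma_{k-1}})$, and \eqref{coarse} applies.

For the middle terms, let $\tau<\tau^+$ be consecutive points of $\pi^{a+1}$. On $[\tau,\tau^+)$ the difference $H^{a+1}-H^a$ is constant and equal to $H_\tau-H_\tau^a$. It vanishes if $\tau\in\pi^a$. Otherwise let $\tau^-$ be the preceding point of $\pi^{a+1}$. Then \eqref{approx} and the definition of $\pi^{a+1}$ give
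\[
|H_\tau-H_\tau^a|\le2^{-a}\mu_\tau\le2|H_\tau-H_{\tau^-}| .
\]
By \eqref{o1}, the interval $[\tau,\tau^+)$ then contributes at most
\[
c\Bigl(|H_\tau-H_{\tau^-}|^2+\bar w([\tau,\tau^+))+\max_{\tau\le i\le\tau^+}|K_i-K_\tau|^2\Bigr).
\]
Summing over $\tau$ and using \eqref{doob} gives the bound $c\Gamma$.

For the last term, note that $H-H^J$ vanishes on $\pi^0$. Let $I_k=(\sigma_{k-1},\sigma_k)$. For $m\le l$ we have $|\psi_i^m|\le2b_i-\psi_i^m$ by \eqref{psib}. Hence \eqref{short} and \eqref{o2} give
\[
\sum_{i\in I_k}|\kappa_i^l|\le\sum_{i\in I_k}\bigl(|\psi_i^{l-1}|+|\psi_i^l|\bigr)\le16Ls_k+8L\sqrt{\bar w(I_k)} .
\]
On $I_k$ we have $|H_i-H_i^J|\le s_k/L$ by \eqref{approx}. So the last term is at most $cE\sum_k(s_k^2+\bar w(I_k))\le c\Gamma$. This proves \eqref{goal}.
\end{proof}

\section{The backward dual regression algorithm}\label{secalg}

For $1\le i\le T$ let $\mathcal V_i$ be a closed subspace of $\{X\in L_2(\mathcal F_i):E_{i-1}X=0\}$, and let $\Pi_i$ be the orthogonal projection onto it. For example, $\mathcal V_i$ may be spanned by Wiener integrals or by increments of discounted tradables. Starting from $\vartheta_T=Y_T^*$, the algorithm computes, for $i=T,\ldots,1$,
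\begin{equation}\label{alg}
\xi_i(l)=\underset{X\in\mathcal V_i}{\arg\min}\ E\,\Var_{i-1}\bigl(\vartheta_i(l)-X\bigr)=\Pi_i\vartheta_i(l),
\qquad\vartheta_{i-1}=B_{i-1}(\vartheta_i-\xi_i).
\end{equation}
This is the regression of \citet{SHZ}, applied in each mode. Put
\[
r_i=(I-\Pi_i)\nabla\xi_i^* .
\]
Then $\|r\|$ is the smallest value of $\|\delta\|$ that can be attained with increments from the spaces $\mathcal V_i$.

\subsection{Error bounds for swing and storage problems}

To cover inexact regressions at the same time, we allow arbitrary $\xi_i(l)\in\mathcal V_i$ and put $\eta_i=\nabla(\xi_i-\Pi_i\vartheta_i)$. Algorithm \eqref{alg} has $\eta=0$.

\begin{theorem}\label{main}
Let $\xi_i(l)\in\mathcal V_i$ for all $i$ and $l$.

\noindent(i) In every swing problem,
\[
\|\delta\|+\max_i\|e_i\|\le c\log(2L)\sum_{l=1}^L\|r^l\|+c\|\eta\| .
\]
(ii) In every storage problem,
\[
\max\Bigl(\tfrac12\|\delta\|,\ \max_i\|e_i\|\Bigr)\le\sum_{i=1}^T\|r_i\|+\|\eta\| .
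\]
In particular, algorithm \eqref{alg} satisfies $\|\delta\|\le c\sqrt L\log(2L)\|r\|$ in case (i) and $\|\delta\|\le2\sqrt T\|r\|$ in case (ii).
\end{theorem}

\begin{proof}
We have $\Pi_iY_i^*=\Pi_i\xi_i^*$ and $\Pi_ie_i=\Pi_in_i$. Hence
\begin{equation}\label{decomp}
\delta_i=r_i-\Pi_in_i-\eta_i .
\end{equation}
As $r_i^l$ is orthogonal to $\mathcal V_i$ and $\eta_i^l\in\mathcal V_i$, it follows that
\begin{equation}\label{input}
\|\delta_i^l\|^2+2E\,\delta_i^ln_i^l=\|r_i^l\|^2+\|\eta_i^l\|^2+2E\,r_i^ln_i^l-\|\Pi_in_i^l\|^2 .
\end{equation}
We insert this into \eqref{energy}, sum over $l$ and use Theorem~\ref{contr}. This gives
\begin{equation}\label{master}
\|e_i\|^2+\sum_{j>i}\|\Pi_jn_j\|^2\le\sum_{j>i}\bigl(\|r_j\|^2+\|\eta_j\|^2+2E\,r_j\cdot n_j\bigr).
\end{equation}

(i) We may assume that $q_i=1$. Indeed, by \eqref{factor} we can replace date $i$ by $q_i$ dates with the same $\sigma$-algebra, at each of which one unit may be sold. Between these dates the martingale increments and the regression spaces are zero. This changes none of the quantities at the original dates.

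Put
\[
\epsilon=\sum_l\|r^l\|,\qquad Q=\|r\|^2+\|\eta\|^2+2\epsilon\max_l\|n^l\| .
\]
By \eqref{master}, $\|e_i\|^2\le Q$ for all $i$, and $\sum_j\|\Pi_jn_j\|^2\le Q$. So $\|\delta\|\le3\sqrt Q$ by \eqref{decomp}. If we take $i=0$ in \eqref{energy}, insert \eqref{input} and sum over $l\le m$ only, we get $E\sum_jS_j^m\le Q$. Thus $W\le Q$. Theorem~\ref{key} now gives
\[
Q\le\epsilon^2+\|\eta\|^2+c\log(2L)\,\epsilon\sqrt Q .
\]
Therefore $\sqrt Q\le c\log(2L)\,\epsilon+\|\eta\|$, which proves (i).

(ii) Let $Q_i=\sum_{j>i}(\|r_j\|^2+\|\eta_j\|^2+2\|r_j\|\|e_j\|)$. Since $\|n_j\|\le\|e_j\|$, the left-hand side of \eqref{master} is at most $Q_i$. Hence $Q_{i-1}\le(\sqrt{Q_i}+\|r_i\|)^2+\|\eta_i\|^2$. By backward induction,
\[
\sqrt{Q_i}\le\sum_{j>i}\|r_j\|+\Bigl(\sum_{j>i}\|\eta_j\|^2\Bigr)^{1/2}.
\]
This bounds $\|e_i\|$, and \eqref{decomp} gives $\|\delta\|\le\|r\|+\sqrt{Q_0}+\|\eta\|$. The final assertions follow from the Cauchy--Schwarz inequality.
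\end{proof}

\begin{remark}
By \eqref{rms}, the dual estimator that \eqref{alg} produces for a swing option satisfies
\[
\|\vartheta_0(L)-Y_0^*(L)\|\le c\,L\log(2L)\,\|r\| .
\]
So for fixed $L$ its bias and variance tend to zero along any sequence of exercise grids and bases with $\|r\|\to0$, when $\mathcal F_0$ is trivial. No relation between the mesh and the quality of the basis is needed.
\end{remark}

\subsection{The Monte Carlo algorithm}

Now let $\mathcal V_i$ be finite-dimensional. As in \citet{SHZ}, we add regressors for the continuation values, spanning a finite-dimensional space $\Psi_{i-1}\subset L_2(\mathcal F_{i-1})$. It is orthogonal to $\mathcal V_i$. Let $f_i$ be a vector whose coordinates form an orthonormal basis of $\mathcal V_i\oplus\Psi_{i-1}$, and assume that for some $\Lambda\ge1$,
\begin{equation}\label{bounded}
|f_i|^2\le\Lambda\quad\text{a.s.},\qquad 1\le i\le T .
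\end{equation}
For $i=T,\ldots,1$ we proceed as follows.

\medskip

\emph{Step 1:} Draw $N$ independent paths, independent of all those used so far. Repeat the draw if the empirical Gram matrix of $f_i$ has an eigenvalue below $1/2$.

\medskip

\emph{Step 2:} Evaluate $\vartheta_i$ on these paths by \eqref{theta}, using the increments already constructed. Regress each $\vartheta_i(l)$ on $f_i$ by least squares, and let $\xi_i(l)$ be the $\mathcal V_i$-component of the fit.

\medskip

We write $\mathbb E$ for expectation over the samples, while $\|\cdot\|$ refers to an independent path. Let $\gamma_i$ be the $L_2$ distance from $\nabla C_{i-1}^*$ to $\Psi_{i-1}^L$.

\begin{corollary}\label{mc}
Assume \eqref{bounded}. Put $\mathcal E=\sum_i\|r_i\|$ for a storage problem, or $\mathcal E=\log(2L)\sum_l\|r^l\|$ for a swing problem. There is an absolute constant $c_0$ such that, for $N\ge c_0\Lambda(T+\log\Lambda)$, each draw is accepted with probability at least $1/2$ and
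\[
\mathbb E\Bigl(\|\delta\|^2+\max_i\|e_i\|^2\Bigr)\le c\Bigl(\mathcal E^2+\frac\Lambda N\sum_{i=1}^T\gamma_i^2\Bigr).
\]
\end{corollary}

\begin{proof}
Condition on the samples used at dates after $i$. Since $\nabla\vartheta_i=e_i+\nabla\xi_i^*+\nabla C_{i-1}^*$, its distance from the regression space is at most $\|e_i\|+\|r_i\|+\gamma_i$. By linearity, $\eta_i$ is the $\mathcal V_i$-component of the sampling error in the regression of $\nabla\vartheta_i$. The Appendix gives the acceptance probability and, by \eqref{lsq},
\[
\mathbb E\|\eta_i\|^2\le\frac{24\Lambda}N\bigl(\mathbb E\|e_i\|^2+\|r_i\|^2+\gamma_i^2\bigr).
\]
These expectations are finite by backward induction, because $\|e_{i-1}\|\le\|e_i+\delta_i\|\le2\|e_i\|+\|r_i\|+\|\eta_i\|$.

By Theorem~\ref{main}, $\|e_i\|^2\le c(\mathcal E^2+\|\eta\|^2)$. Also $\|r\|\le2\mathcal E$. Summing over $i$, we find
\[
\mathbb E\|\eta\|^2\le\frac{c\Lambda T}N\bigl(\mathcal E^2+\mathbb E\|\eta\|^2\bigr)+\frac{24\Lambda}N\sum_i\gamma_i^2 .
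\]
For large $c_0$ we have $c\Lambda T/N\le1/2$. We solve for $\mathbb E\|\eta\|^2$ and apply Theorem~\ref{main} again.
\end{proof}

Both terms in this bound are approximation errors, and the variance of the payoff does not appear. The required sample size depends on the bases only through $\Lambda$. This gives a precise form to the observation of \citet{SHZ} that few paths suffice once the basis is rich enough.

\subsection{Exponential instability for optimal switching}

The next theorem shows that the preceding results do not extend to all switching problems, even when the regressions are exact.

\begin{theorem}\label{unstable}
For all $L\ge6$ and $T\ge1$ there are a switching problem with modes $0,\ldots,L$ and regression spaces of dimension $L$ with the following properties. All permitted moves pay zero, the terminal payoff lies in $\{0,1\}$, and $\sum_i\|r_i\|\le2\sqrt L$. Nevertheless, algorithm \eqref{alg} gives
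\[
E\vartheta_0(1)\ge\tfrac12\,g_L^{\,T},\qquad
\|\delta\|\ge\frac{g_L^{\,T}-2}{2\sqrt{LT}},\qquad\text{where}\quad
g_L=\frac12+\frac{L-1}{4\sqrt L}>1 .
\]
\end{theorem}

Note that the zero martingale, which belongs to the span of the basis, gives an upper bound of at most one.

\medskip

\begin{proof}
At each date $i=0,\ldots,T$ we reveal uniform random variables $h_i(1),\ldots,h_i(L)\in\{0,1\}$, $J_i\in\{1,\ldots,L\}$ and $\varepsilon_i\in\{-1,1\}$, all independent. Mode $0$ is absorbing. From a mode $l\ge1$ the holder may move anywhere if $h_i(l)=1$, and must move to $0$ otherwise. The terminal payoff is $Y_T^*(l)=h_T(l)$ for $l\ge1$, and $Y_T^*(0)=0$.

Then $Y_i^*(l)=2^{i-T}h_i(l)$ and $\xi_i^*(l)=2^{i-T}(h_i(l)-\frac12)$ for $l\ge1$. So $\|r_i\|\le\|\nabla\xi_i^*\|\le2^{i-T}\sqrt L$, whatever the regression spaces are.

For $1\le l\le L$ put
\[
\alpha_i(l)=2h_i(l)-1,\qquad\beta_i(l)=\frac{1+\varepsilon_i-L\,1_{\{J_i=l\}}}{\sqrt L}.
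\]
For fixed $i$ these $2L$ variables are centered and orthonormal. Indeed, the two families are independent, and the covariance of $L1_{\{J_i=l\}}$ and $L1_{\{J_i=m\}}$ is $L1_{\{l=m\}}-1$. Let $\mathcal V_i$ be spanned by $\alpha_i(l)+\beta_i(l)$, $1\le l\le L$.

We show by backward induction that $\vartheta_i(0)=0$ and $\vartheta_i(l)=h_i(l)X_i$ for $l\ge1$, where $X_i\ge0$ depends only on the variables revealed after date $i$. This holds with $X_T=1$. If it holds at date $i$, independence and orthonormality give $\xi_i(0)=0$ and
\[
\xi_i(l)=\tfrac14(EX_i)\bigl(\alpha_i(l)+\beta_i(l)\bigr),\qquad l\ge1 .
\]
Hence it holds at date $i-1$, with
\[
X_{i-1}=0\vee\max_{1\le l\le L}\bigl(h_i(l)X_i-\xi_i(l)\bigr).
\]

We bound this maximum from below by its term $l=J_i$. Since $Eh_i(J_i)=\frac12$, $E\alpha_i(J_i)=0$ and $E\beta_i(J_i)=(1-L)/\sqrt L$, we obtain $EX_{i-1}\ge g_L\,EX_i$. Thus $E\vartheta_0(1)=\frac12EX_0\ge\frac12g_L^{\,T}$. The bound on $\|\delta\|$ follows from \eqref{bias}. Finally, $g_L>1$ is equivalent to $L-1>2\sqrt L$, which holds for $L\ge6$.
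\end{proof}

\begin{remark}
The growth factor $g_L$ has the largest possible order in $L$. In any switching problem, \eqref{alg} gives
\[
\vartheta_i-\xi_i-C_{i-1}^*=(I-\Pi_i)(\vartheta_i-Y_i^*)+(I-\Pi_i)\xi_i^* .
\]
So $\Delta_i=\max_l|\vartheta_i(l)-Y_i^*(l)|$ satisfies $\|\Delta_{i-1}\|\le\sqrt{L+1}\,\|\Delta_i\|+\|(I-\Pi_i)\xi_i^*\|$.
\end{remark}

\subsection*{Concluding remark}

For the swing and storage contracts of Definition~\ref{defn}, backward dual regression needs neither stabilization nor a concavity constraint: a basis that approximates the Doob martingales well is enough. For general switching it is not enough. We have not shown that the factors $\sqrt L\log(2L)$ and $\sqrt T$ are optimal, or that seven is the least number of modes for which instability occurs. Refraction periods are not covered, and Corollary~\ref{mc} does not treat the reuse of one set of paths at all dates.

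\section{Appendix}

We recall the least squares estimate used in Corollary~\ref{mc}. The argument follows \citet{CDL}.

Let $f$ be a $d$-dimensional random vector with $Eff^\top=I$ and $|f|^2\le\Lambda$, so that $d\le\Lambda$. Write $X\in L_2$ as $X=\beta\cdot f+\zeta$ with $Ef\zeta=0$. Given $N$ independent samples, let $G=N^{-1}\sum_kf^{(k)}f^{(k)\top}$, and let $A$ be the event that all eigenvalues of $G$ are at least $1/2$. The matrix Chernoff inequality \citep[Theorem 1.1]{Tr} gives
\[
P(A^c)\le d\exp\bigl(-N/(8\Lambda)\bigr),
\]
which is at most $1/2$ if $N\ge8\Lambda\log(2\Lambda)$.

On $A$, the least squares estimator satisfies $\widehat\beta-\beta=G^{-1}N^{-1}\sum_kf^{(k)}\zeta^{(k)}$. The summands are independent and centered, with second moment at most $\Lambda\|\zeta\|^2$. For $N\ge8\Lambda\log(2\Lambda)$ we therefore have
\begin{equation}\label{lsq}
\mathbb E\bigl(|\widehat\beta-\beta|^2\,\big|\,A\bigr)\le\frac{8\Lambda}N\|\zeta\|^2 .
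\end{equation}

\end{document}
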